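# The Price of a Tight Budget in Weakly Submodular Maximization with Monotone Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakaue (2019) analyzed a cost-benefit greedy algorithm for maximizing a monotone function with submodularity ratio $\gamma$, under a monotone cost with superadditivity ratio $\beta$ and restricted inverse curvature $\theta$. The guarantee subtracts the largest marginal cost $\rho$ from the budget $c$, so it vanishes linearly with the relative slack $\delta=1-\rho/c$. We determine how much of this loss is necessary in the value-oracle model. Fix $\gamma,\beta\in(0,1)$ and $\theta\in(0,1]$, with $1/\beta$ not an integer. We prove that the optimal ratio with polynomially many queries and no budget violation is

$$(1+o(1))\,\frac{(1-\gamma)\sqrt\gamma}{e\,\lfloor 1/\beta\rfloor}\;m\,\gamma^{m},\qquad m=\sqrt{\frac{2\ln N}{\ln(1/\gamma)}},$$

as $N\to\infty$. Here $N=d$ for instances with $d$ elements, and $N=1/\delta$ for instances with slack at least $\delta$. The lower bound uses submodular costs and rules out a constant ratio for all $\gamma,\beta<1$. The matching algorithm is a deterministic greedy method. For objectives derived from a restricted strongly convex and smooth loss, the same algorithm has a ratio independent of the slack.

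## 1 INTRODUCTION

The cost of a set of features is often not the sum of its individual costs. One expensive test may use most of a budget and change the price of everything else. Such selection problems take the form

$$\underset{S\subseteq[d]}{\text{maximize}}\ \ F(S)\quad\text{subject to}\quad G(S)\le c, \tag{1}$$

where $F$ and $G$ are monotone set functions. Sakaue (2019) arrived at (1) from sparse non-convex optimization, where $F$ is weakly submodular, and studied the cost-benefit greedy algorithm (CBG). Let $\rho\le c$ be the largest marginal cost of an element. Against the optimum for the same budget, Theorem 1 of that paper gives the ratio

$$1-\exp(-\theta\beta\gamma\,\delta),\qquad \delta:=1-\rho/c. \tag{2}$$

The factor $\delta$ looks like the usual last-item loss of knapsack algorithms. For submodular $F$, comparing the greedy solution with the best singleton restores a constant ratio. One might expect a similar repair here, at least when $\gamma$, $\beta$ and $\theta$ are close to one.

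We show that no such repair exists. We also show that (2) is far from optimal, since the best possible ratio decays more slowly than every power of $\delta$. Both results are expressed through the function

$$R(N):=\frac{(1-\gamma)\sqrt\gamma}{e}\,m\,\gamma^m,\qquad m:=\sqrt{\frac{2\ln N}{\ln(1/\gamma)}}. \tag{3}$$

For fixed $\gamma\in(0,1)$, it has order $\sqrt{\ln N}\,\exp\big(-\sqrt{2\ln(1/\gamma)\ln N}\big)$.

### 1.1 Our Contributions

The parameters $\gamma\in(0,1)$ and $\beta,\theta\in(0,1]$ are fixed in the following statements.

- For $\beta<1$, no algorithm with polynomially many value queries has a ratio above $(1+o(1))R(d)/(\lceil1/\beta\rceil-1)$. This holds even if $F$ is known and $G$ is submodular. With slack $\delta\to0$, beating the same bound with $R(1/\delta)$ in place of $R(d)$ takes exponentially many queries.
- A greedy algorithm with $O(d^2)$ queries has ratio $(1-o(1))R(N)/\lfloor1/\beta\rfloor$ whenever $d\le N$ or $\delta\ge1/N$. When $1/\beta$ is not an integer, the two bounds agree, including the leading constant. That constant does not depend on $\theta$.
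- If $F$ comes from a loss with restricted condition number $\kappa$, the same algorithm has ratio $\theta\beta/(17\kappa)$ with no assumption on $\rho$. Thus the slack can be removed from the sparse-optimization guarantee at a constant-factor price, although no argument that uses only the submodularity ratio can show this.

### 1.2 Related work

**Weakly Submodular Objectives** Das and Kempe (2011) introduced the submodularity ratio and proved the ratio $1-e^{-\gamma}$ under a cardinality constraint. Harshaw et al. (2019) showed that it is optimal with polynomially many queries. Their bound also applies to (1), but it leaves room for a constant ratio. Under a matroid constraint, a randomized algorithm does achieve a constant (Chen et al., 2018).

The closest construction to ours is that of Feldman and Ward (2026). They show that the standard greedy algorithm has ratio $O(1/\log d)$ on a partition matroid, for fixed $\gamma<1$. Their objective uses one element to switch between two concave functions of cardinality, and ours has the same form when $\beta\ge1/2$. We find the asymptotically extremal pair of concave functions and extend the construction to several switching elements. Zhang et al. (2026) give matching bounds for the standard greedy algorithm on matroids in terms of the rank. These negative results concern one algorithm on a problem that admits a constant ratio, whereas ours applies to all algorithms.

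**General Costs** Iyer and Bilmes (2013) give bicriteria algorithms and lower bounds when $F$ and $G$ are both submodular. Srivastava and Teng (2026) study submodular objectives with supermodular costs. Zhang and Vorobeychik (2016) and Qian et al. (2017) combine greedy selection with the best singleton and compare with an optimum for a reduced budget. The non-submodular guarantees of Qian et al. (2017) and Gong et al. (2021) assume that each single marginal gain can grow by only a bounded factor. This is stronger than a bound on the Das–Kempe ratio. To our knowledge, (2) was the best guarantee under the present assumptions.

**Borrowed Techniques** Hiding a set in a matroid rank function is due to Goemans et al. (2009) and Svitkina and Fleischer (2011). Our algorithm is the Greedy+Max scheme of Yaroslavtsev et al. (2020), designed for submodular knapsack, with modified denominators. The new part is its analysis, which compares each greedy prefix with the other prefixes as well as with the optimum.

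### 1.3 Organization

Section 2 fixes notation. Sections 3 and 4 state the lower bound and the matching guarantee. Section 5 treats sparse optimization, and Section 6 lists what remains open. The appendices contain the proofs.

## 2 BACKGROUND

**Sets and Set Functions** All set functions are monotone and vanish on $\emptyset$. We write $S+j$ for $S\cup\{j\}$ and $F(T\mid S)$ for $F(S\cup T)-F(S)$. Given weights $w_j$, we put $w(S):=\sum_{j\in S}w_j$. A set $S$ is *feasible* if $G(S)\le c$, where $c>0$. The optimal value of (1) is $\mathrm{OPT}$, and $\rho:=\max_{j,S}G(j\mid S)$.

**Parameters** An instance is *$(\gamma,\beta,\theta)$-regular at level $k$* if

$$\gamma F(T\mid S)\le\sum_{j\in T}F(j\mid S),\qquad \beta\sum_{j\in T}G(j)\le G(T),\qquad \theta\,G(j\mid S)\le G(j)$$

for all $S$, all $j$, and all $T$ with $|T|\le k$. These conditions bound the submodularity ratio (Das and Kempe, 2011), the superadditivity ratio (Bogunovic et al., 2018), and the restricted inverse curvature (Sakaue, 2019), respectively. We omit the level when $k=d$. Every submodular $G$ satisfies the third condition with $\theta=1$.

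**Oracle Model** An algorithm accesses $F$ and $G$ by value queries and must return a feasible set $A$. It may be randomized and may query infeasible sets. Its ratio on a class of instances is the infimum of $\mathbb E[F(A)]/\mathrm{OPT}$.

**Asymptotics** Implicit constants and $o(1)$ terms may depend on $\gamma$, $\beta$ and $\theta$, and are uniform in everything else. We set $a:=\ln(1/\gamma)$, so that $N=\gamma^{-m^2/2}$ in (3). The definition gives

$$R(N')=(1+o(1))R(N)\quad\text{whenever}\quad |\ln(N'/N)|=o\big(\sqrt{\ln N}\big). \tag{4}$$

## 3 LOWER BOUND

The hard objective is built from pairs of concave sequences. Write $\Delta h(x):=h(x+1)-h(x)$. A *profile of length $n$* is a pair $(h,g)$ of nondecreasing concave sequences on $\{0,1,2,\dots\}$ with the following properties. Both vanish at $0$ and are constant from $n$ on, $h(n)=1$, and

$$\gamma h(z)\le h(x)+(z-x)\,\Delta g(x)\qquad\text{for all }z\ge x. \tag{5}$$

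One can think of $g(x)$ as the value of $x$ cheap elements, and of $h(x)$ as their value when an expensive element is present. Inequality (5) is then what weak submodularity requires. It allows $g$ to be much smaller than $h$.

**Lemma 1.** *For positive integers $n,b$ with $n/b$ sufficiently large, there is a profile of length $n$ such that, as $n/b\to\infty$,*

$$g(n)\le(1+o(1))R(n/b)\qquad\text{and}\qquad b\max\{\Delta h(0),\Delta g(0)\}=o(R(n/b)).$$

Our cost function lets the expensive elements be combined with more than $b$ cheap ones only if all the cheap ones lie in a hidden set. An algorithm that does not find this set has two options: give up the expensive elements, or use very few cheap ones. Lemma 1 makes both options poor.

**Theorem 1.** *Fix $\gamma,\beta\in(0,1)$, and let $t:=\lceil1/\beta\rceil-1$ and $C:=2/(1-t\beta)$. For positive integers $b,d$ with $d/b$ sufficiently large, there are an objective $F$ on $[d]$, a budget $c$, and a distribution over submodular costs $G$ with the following properties.*

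1. *Every resulting instance is $(\gamma,\beta,1)$-regular, with $\mathrm{OPT}=F([d])$ and $1-\rho/c\ge b/(Cd)$.*
2. *Every algorithm that knows $F$ and makes at most $2^{b/2}$ queries to $G$ satisfies, as $d/b\to\infty$,*

$$\mathbb E[F(A)]\le\Big((1+o(1))\frac{R(d/b)}{t}+2^{-b/2}\Big)\mathrm{OPT}.$$

For example, let $\gamma=\beta=0.99$. The objective is then almost submodular, and the cost is submodular and within one percent of a modular function on every set. Still, no constant ratio is attainable with polynomially many queries.

## 4 COST-BENEFIT GREEDY WITH AUGMENTATION

Algorithm 1 builds a greedy chain and tries the best feasible one-element extension of every prefix. It makes $O(d^2)$ queries and does not need to know $\gamma$, $\beta$, $\theta$ or $\rho$. Its input $k$ bounds the size of the target set, and $k=d$ is always valid.

**Algorithm 1** CBG with augmentation

1. Set $w_j\leftarrow G(j)/c+1/k$ for all $j$, and $S,A\leftarrow\emptyset$.
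2. While $U:=\{j\notin S: G(S+j)\le c\}$ is nonempty:
   - Choose $j'\in U$ maximizing $F(j'\mid S)$. If $F(S+j')>F(A)$, set $A\leftarrow S+j'$.
   - Choose $j\in U$ maximizing $F(j\mid S)/w_j$, and set $S\leftarrow S+j$.
3. Return $A$.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and $\beta,\theta\in(0,1]$. Let the instance be $(\gamma,\beta,\theta)$-regular at level $k$, and let $S^*$ be feasible with $|S^*|\le k$. If $k\le N$ or $\rho\le(1-1/N)c$, then the output of Algorithm 1 satisfies, as $N\to\infty$,*

$$F(A)\ge(1-o(1))\,\frac{R(N)}{\lfloor1/\beta\rfloor}\,F(S^*).$$

Here is the intuition for the rate. Suppose that every prefix has value at most about $\gamma^m$, and that some prefix reaches $\gamma^i$ after an expensive element is added. Weak submodularity then gives a prefix that is lighter by a factor of about $\gamma^{m-i}$ and still reaches about $\gamma^{i+1}$ with that element. After $m$ such steps the weight has shrunk by about $\gamma^{m^2/2}=1/N$, and the expensive element fits. The proof replaces this iteration by an integral inequality, which also gives the exact constant.

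**Corollary 2.a.** *Fix $\gamma,\beta\in(0,1)$ and $\theta\in(0,1]$ with $1/\beta\notin\mathbb Z$, and consider $(\gamma,\beta,\theta)$-regular instances.*

1. *On $d$ elements, the optimal ratio with polynomially many queries is $(1+o(1))R(d)/\lfloor1/\beta\rfloor$ as $d\to\infty$.*
2. *On instances of arbitrary size with $\rho\le(1-\delta)c$, the optimal ratio with polynomially many queries is $(1+o(1))R(1/\delta)/\lfloor1/\beta\rfloor$ as $\delta\to0$. Allowing $2^{o(d)}$ queries does not change this.*

Thus the ratio $\Theta(\delta)$ in (2) can be raised to $\Theta(R(1/\delta))=\delta^{o(1)}$, and no further. The improvement needs a change of algorithm. With $c=1$ and two modular items of costs $1-\delta,\,2\delta$ and values $1-\delta,\,3\delta$, plain CBG obtains only $3\delta$.

## 5 APPLICATION TO SPARSE OPTIMIZATION

Let $l:\mathbb R^d\to\mathbb R$ be continuously differentiable, and let

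$$F(S):=l(0)-\min_{\operatorname{supp}(\mathbf x)\subseteq S}l(\mathbf x), \tag{6}$$

where the minimum is assumed to be attained for feasible $S$. Put $D(\mathbf y,\mathbf x):=l(\mathbf y)-l(\mathbf x)-\langle\nabla l(\mathbf x),\mathbf y-\mathbf x\rangle$. We use two conditions, with constants $\mu,\nu>0$.

- *Restricted strong convexity:* $D(\mathbf y,\mathbf x)\ge\frac\mu2\|\mathbf y-\mathbf x\|_2^2$ for all $k$-sparse $\mathbf x,\mathbf y$.
- *Restricted smoothness:* $D(\mathbf y,\mathbf x)\le\frac\nu2\|\mathbf y-\mathbf x\|_2^2$ for all $k$-sparse $\mathbf x,\mathbf y$ that differ in one coordinate.

Let $\kappa:=\nu/\mu\ge1$. Corollary 1.a of Sakaue (2019) uses a condition number of this kind only to bound the submodularity ratio, following Elenberg et al. (2018). It therefore inherits the factor $\delta$. By Theorem 1, that route cannot give a ratio independent of both $\delta$ and $d$. A direct argument can.

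**Theorem 3.** *Let $F$ be given by (6), with $l$ as above. Let $G$ satisfy the conditions on $\beta$ and $\theta$ at level $k$. For every feasible $S^*$ with $|S^*|\le k$, the output of Algorithm 1 satisfies*

$$F(A)\ge\frac{\theta\beta}{17\kappa}\,F(S^*).$$

The reason is that a prefix of small value changes each partial derivative of $l$ only slightly. It cannot turn a nearly worthless element into a valuable one, as the prefixes in Theorem 1 do.

## 6 CONCLUSION

For fixed $\gamma,\beta<1$ with $1/\beta$ not an integer, we determined the optimal oracle ratio for (1) as the slack vanishes, including its leading constant. When $1/\beta\ge2$ is an integer, Theorems 1 and 2 differ by the factor $1-\beta$, and we have not closed this gap. Theorem 1 does not cover $\beta=1$. The exact ratio at a fixed positive slack also remains open.

## A PROOFS FOR SECTION 3

### A.1 Proof of Lemma 1

Let $N:=n/b$, and take $m$ from (3). Put $L:=\frac12\ln m$ and $J:=\lfloor m-\frac12-L/a\rfloor$. For large $N$ we have $L>1$ and $1\le J\le m$.

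**A concave function.** We specify the function by its slope $p(v)$ at each height $v\in[0,1]$. For $0\le i\le J$, let

$$I_i:=(\gamma^{i+1},\gamma^i],\qquad p_i:=\gamma^{\,i^2/2-i(m-1)}.$$

For $v\in I_i$, let $s(v):=(v-\gamma^{i+1})/|I_i|\in(0,1]$ be its relative position, and set $p(v):=p_ie^{-Ls(v)}$. On $[0,\gamma^{J+1}]$, set $p(v):=p_J$. The function $p$ is nonincreasing, because

$$p_{i-1}/p_i=\gamma^{\,m-1/2-i}\le e^{-L}\qquad(1\le i\le J). \tag{7}$$

Hence $X(v):=\int_0^v du/p(u)$ is increasing and convex, and $X(1)\le e^L=\sqrt m$. Let $\phi$ be the inverse of $X$, extended by $1$ beyond $X(1)$. It is concave, and its right derivative $\phi'$ is at most $p_J$.

**The companion slope.** Let $r(x)$ be the least $\lambda\ge0$ such that

$$\gamma\phi(z)\le\phi(x)+\lambda(z-x)\quad\text{for all }z\ge x.$$

Concavity gives $r(x)\le\phi'(x)$. Also $r(x)=0$ for $x\ge X(\gamma)$.

The function $r$ is nonincreasing. Indeed, let $x'>x$ and $\lambda=r(x)$. If $\phi(x')\ge\phi(x)+\lambda(x'-x)$, then $\lambda$ satisfies the defining condition at $x'$. Otherwise concavity gives $r(x')\le\phi'(x')<\lambda$.

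**The profile.** With $\ell:=X(1)/n$, define

$$h(x):=\phi(\ell x),\qquad g(x):=\ell\sum_{y=0}^{x-1}r(\ell y).$$

The properties above show that $(h,g)$ is a profile of length $n$. Both $\Delta h(0)$ and $\Delta g(0)$ are at most $\ell p_J$. Since $J(m-1)-J^2/2\le(m-1)^2/2$,

$$b\,\ell\,p_J\le\frac{\sqrt m}{N}\,\gamma^{-(m-1)^2/2}=\sqrt m\,\gamma^{\,m-1/2}=o(R(N)).$$

This proves the second claim. For the first, monotonicity of $r$ gives

$$g(n)\le\ell\,r(0)+\int_0^\infty r(x)\,dx=o(R(N))+\int_0^\gamma\frac{r(X(v))}{p(v)}\,dv. \tag{8}$$

**Bounding the integral.** On $[0,\gamma^{J+1}]$ the integrand is at most $1$. This part contributes at most $\gamma^{J+1}\le\sqrt m\,\gamma^{m-1/2}=o(R(N))$.

Now let $v\in I_i$ with $1\le i\le J$. The point $u_0:=v/\gamma$ lies in $I_{i-1}$ and has the same relative position $s$ as $v$. Suppose that $u_1\in[u_0,1]$ satisfies

$$X(u_1)-X(v)\ge(u_1-u_0)/p(u_1). \tag{9}$$

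Since $1/p(u_1)$ is a subgradient of $X$ at $u_1$, we get $X(u)-X(v)\ge(u-u_0)/p(u_1)$ for every $u\in[0,1]$. Equivalently,

$$\gamma u\le v+\gamma p(u_1)\,(X(u)-X(v)).$$

Taking $u=\phi(z)$ and using $X(\phi(z))\le z$, we conclude that $r(X(v))\le\gamma p(u_1)$.

The choice $u_1=u_0$ always satisfies (9). So the integrand in (8) is at most $\gamma p_{i-1}/p_i$ throughout $I_i$.

If $(\ln L)/L\le s\le1-1/L$, we can do better. Take $u_1\in I_{i-1}$ at relative position $s_1:=s+(1-1/L)/L$. Then $e^{-Ls_1}\le1/L$, and

$$X(u_1)-X(v)\ge X(u_1)-X(\gamma^i)=\frac{|I_{i-1}|\,(1-e^{-Ls_1})}{L\,p(u_1)}\ge\frac{|I_{i-1}|\,(1-1/L)}{L\,p(u_1)}=\frac{u_1-u_0}{p(u_1)}.$$

Thus (9) holds, and the integrand is at most $e^{-1+1/L}\gamma p_{i-1}/p_i$. This case covers all but a fraction $(1+\ln L)/L=o(1)$ of $I_i$. By (7), the contribution of $I_i$ is at most

$$(e^{-1}+o(1))\,(1-\gamma)\gamma^i\cdot\gamma\cdot\gamma^{\,m-1/2-i}=(e^{-1}+o(1))(1-\gamma)\gamma^{\,m+1/2},$$

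uniformly in $i$. Summing over the $J\le m$ intervals gives $g(n)\le(1+o(1))R(N)$. ∎

### A.2 Proof of Theorem 1

Let $N:=d/b$. Fix $B\subseteq[d]$ with $|B|=t$, and let $P:=[d]\setminus B$. Put $n:=\lfloor|P|/2\rfloor$ and $n_1:=\lceil n/\ln N\rceil$.

**Two profiles.** Apply Lemma 1 to the pair $(n_1,b)$ to get a profile $(h_1,g_1)$ of length $n_1$. Since $n_1/b=\Theta(N/\ln N)$, (4) gives

$$g_1(n_1)\le(1+o(1))R(N),\qquad b\,\Delta h_1(0)=o(R(N)). \tag{10}$$

Apply Lemma 1 also to $(n,n_1)$ to get a profile $(h_2,g_2)$ of length $n$. Set

$$\psi:=\frac{t}{1-\gamma}\,g_2,\qquad \eta:=\max\{\psi(n),\ 2n_1\Delta\psi(0),\ n_1\Delta h_2(0)\}.$$

As $n/n_1\to\infty$, we have $\eta=o(1)$, and we may assume $\eta\le1-\gamma$. Define

$$\tilde h:=\min\{h_1,\ 1-\eta+\psi\},\qquad \tilde g:=(1+t\eta)\,g_1,\qquad K:=\tilde g(n_1).$$

The sequence $\tilde h$ is nonnegative, nondecreasing and concave. We need two further facts.

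The first is

$$\Delta\tilde h(x)\ge\Delta\psi(x)\quad\text{for all }x. \tag{11}$$

This is immediate if $\tilde h(x+1)=1-\eta+\psi(x+1)$. Otherwise $\tilde h(x+1)=h_1(x+1)<1-\eta+\psi(x+1)\le1$, so $x+1<n_1$. Then $\psi(x+1)\le n_1\Delta\psi(0)\le\eta/2$, and hence $h_1(x)\le1-\eta/2$. Concavity now gives $\Delta\tilde h(x)\ge\Delta h_1(x)\ge\eta/(2n_1)\ge\Delta\psi(x)$.

The second is

$$\gamma h_2(z)\le h_1(x)+\eta\,(z-x)\,\Delta g_1(x)\quad\text{for all }z\ge x. \tag{12}$$

To prove it, extend $h_1$ by linear interpolation. This preserves (5) for integer $x$ and real $z\ge x$. Concavity gives $h_2(z)\le\min\{1,\eta z/n_1\}\le h_1(\eta z)$. If $\eta z\le x$, then (12) follows by monotonicity. Otherwise apply (5) at the point $\eta z$, and use $\eta z-x\le\eta(z-x)$.

**The objective.** Let $F(S):=f_{|S\cap B|}(|S\cap P|)$, where

$$f_0:=\tilde g,\qquad f_i:=K+\tilde h+(i-1)h_2\quad(1\le i\le t).$$

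This function is monotone, and $F(\emptyset)=0$. To check the submodularity ratio, start from a set with counts $(i,x)$, and add $j$ elements of $B$ and $z-x$ elements of $P$. If $j=0$, concavity of $f_i$ suffices. For $j\ge1$ we must show

$$\gamma\big(f_{i+j}(z)-f_i(x)\big)\le j\big(f_{i+1}(x)-f_i(x)\big)+(z-x)\Delta f_i(x). \tag{13}$$

*Case $i\ge1$.* The left side equals $\gamma(f_i(z)-f_i(x))+\gamma jh_2(z)$. By concavity and (5), it is at most

$$\gamma(z-x)\Delta f_i(x)+jh_2(x)+t(z-x)\Delta g_2(x).$$

By (11), $t\Delta g_2=(1-\gamma)\Delta\psi\le(1-\gamma)\Delta f_i$. Since $f_{i+1}-f_i=h_2$, this proves (13).

*Case $i=0$.* Since $K-\tilde g(x)\ge0$, it suffices to show

$$\gamma\tilde h(z)+\gamma(j-1)h_2(z)\le j\tilde h(x)+(z-x)\Delta\tilde g(x).$$

If $\tilde h(x)\ge\gamma$, this holds because $\tilde h,h_2\le1$. Otherwise $\tilde h(x)<1-\eta$, so $\tilde h(x)=h_1(x)$. Now add (5) for $(h_1,g_1)$ to $j-1$ copies of (12), and use $\tilde h(z)\le h_1(z)$.

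All the sequences are constant from $n$ on, so

$$F([d])=f_t(n)\ge t-\eta. \tag{14}$$

Moreover, $\Delta h_2(0)\le1/n_1\le\Delta h_1(0)$. By (10), every $S$ with $S\cap B=\emptyset$ or $|S\cap P|\le b$ therefore satisfies

$$F(S)\le K+tb\,\Delta h_1(0)\le(1+o(1))R(N). \tag{15}$$

**The cost.** Let $Z$ be a uniformly random $n$-element subset of $P$. For $T\subseteq P$, put

$$Q(T):=\min\big\{b+1,\ \min\{|T\cap Z|,b\}+|T\setminus Z|\big\}.$$

This is the rank function of a truncated partition matroid. With $M:=d/(1-t\beta)\ge d$, define

$$G(S):=\begin{cases}|S|&\text{if }S\cap B=\emptyset,\\ M+Q(S\cap P)&\text{otherwise,}\end{cases}\qquad\qquad c:=M+b.$$

The marginal costs of an element $j\notin S$ are as follows.

- For $j\in P$, the marginal cost is $1$ if $S$ misses $B$, and $Q(j\mid S\cap P)\in\{0,1\}$ otherwise.
- For $j\in B$, it is $M-(|S|-Q(S))$ if $S$ misses $B$, and $0$ otherwise.

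Both are nonnegative and nonincreasing in $S$. Hence $G$ is monotone and submodular, with $\rho=M$. It follows that $1-\rho/c\ge b/(2M)=b/(Cd)$.

On sets that miss $B$, the function $G$ is modular. On every other set,

$$\sum_{j\in S}G(j)\le tM+d\le M/\beta\le G(S)/\beta.$$

The set $B\cup Z$ has cost $c$ and value $F([d])$. This proves part 1.

**Indistinguishability.** Call $S$ *revealing* if $S\cap P\subseteq Z$ and $|S\cap P|>b$. A fixed set is revealing with probability at most $2^{-b-1}$, because $|Z|\le|P|/2$. Let $G_0$ be obtained from $G$ by replacing $Q(T)$ with $\min\{b+1,|T|\}$. It does not depend on $Z$, and it agrees with $G$ on all non-revealing sets.

Fix the algorithm's random bits and run it against $G_0$ for at most $2^{b/2}$ queries. The probability that one of its queries or its output is revealing is at most $(2^{b/2}+1)2^{-b-1}\le2^{-b/2}$. Outside this event, the run against $G$ is identical, so its output is feasible and non-revealing. Such a set misses $B$ or has at most $b$ elements of $P$. Equations (14) and (15) now give part 2. ∎

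## B PROOFS FOR SECTIONS 4 AND 5

### B.1 Basic Properties of Algorithm 1

A *prefix* is any value taken by $S$ during the run. Let $\epsilon:=F(A)$. Every prefix, and every feasible one-element extension of a prefix, has value at most $\epsilon$. The assumptions on $G$ give

$$w(S^*)\le W:=2/\beta,\qquad G(S+j)\le G(j)+c\,w(S)/\theta\quad\text{for all }S,j. \tag{16}$$

For the second inequality, add the elements of $S$ to $\{j\}$ one at a time.

For $\lambda>0$, let $S_\lambda$ be the first prefix such that $F(j\mid S_\lambda)\le\lambda w_j$ whenever $S_\lambda+j$ is feasible. The last prefix always qualifies. The function $x(\lambda):=w(S_\lambda)$ is nonincreasing and vanishes for large $\lambda$.

An element $j$ that was added with gain $\xi_j$ belongs to $S_\lambda$ only if $\lambda<\xi_j/w_j$. The gains sum to at most $\epsilon$, so

$$\int_0^\infty x(\lambda)\,d\lambda\le\epsilon,\qquad\text{and in particular}\quad x(\lambda)\le\epsilon/\lambda. \tag{17}$$

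### B.2 Proof of Theorem 2

Write $t:=\lfloor1/\beta\rfloor$ and $R:=R(N)$. We may assume $F(S^*)>0$, and we scale $F$ so that $F(S^*)=t$. The goal is $\epsilon\ge(1-o(1))R$. We may therefore assume that $\epsilon\le R$ and that $N$ is large.

**Step 1: Comparing prefixes.** Let $\eta:=1-\frac1{\beta(t+1)}\in(0,\frac12]$ and $\lambda_0:=R/(\theta\eta)$. Call $j$ *light* if $G(j)\le(1-\eta)c$. Since $\sum_{j\in S^*}G(j)\le c/\beta$, at most $t$ elements of $S^*$ are not light.

For $\lambda\ge\lambda_0$, (17) gives $x(\lambda)\le\theta\eta\le\frac12$. Thus $S_\lambda$ has at most $\lfloor k/2\rfloor\le k-1$ elements, all of them light. By (16), every light $j$ can be added to it feasibly, so $F(j\mid S_\lambda)\le\lambda w_j$.

Define $H(S):=\max_{j\in S^*}F(S+j)$, the finite planar set

$$\mathcal P:=\{(x(\lambda),H(S_\lambda)):\lambda\ge\lambda_0\}\cup\{(W,1)\},$$

and the function $\Psi(\lambda):=\max_{(y,v)\in\mathcal P}(v-\lambda y)$ for $\lambda>0$. We claim that

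$$H(S_\lambda)\ge\gamma\,\Psi(\lambda/\gamma)\qquad\text{for all }\lambda\ge\lambda_0. \tag{18}$$

Put $S:=S_\lambda$. For $|Y|\le k$, monotonicity and weak submodularity give

$$\gamma F(Y)\le F(S)+\sum_{j\in Y}F(j\mid S).$$

First take $Y=S_{\lambda'}+j$, where $\lambda'\ge\lambda_0$ and $j\in S^*$ attains $H(S_{\lambda'})$. This gives $\gamma H(S_{\lambda'})\le H(S)+\lambda x(\lambda')$. Next take $Y=S^*$. This gives

$$\gamma t\le F(S)+t\,(H(S)-F(S))+\lambda W,$$

and so $\gamma\le H(S)+\lambda W$. Hence $H(S)\ge\gamma v-\lambda y$ for every $(y,v)\in\mathcal P$, which is (18).

**Step 2: Two slopes.** Let $\phi$ be the least nondecreasing concave function on $[0,\infty)$ whose graph lies on or above $\mathcal P$. It is piecewise linear, with $\phi(W)\ge1$. Its initial value is $v_0:=\phi(0)=H(\emptyset)\le\epsilon$.

For $v\in(v_0,1)$, define two slopes.

- Let $p(v)$ be the right slope of $\phi$ at the point where it has height $v$.
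- Let $q(v)$ be the unique solution of $\Psi(q(v))=v$.

The second definition makes sense because $\Psi$ is convex and nonincreasing, $\Psi(0+)\ge1$, and $\Psi(\lambda)=v_0$ for large $\lambda$. Both $p$ and $q$ are positive and nonincreasing. The point $(W,1)$ gives

$$q(v)\ge(1-v)/W. \tag{19}$$

Let $\Phi(\lambda)$ be the height of the leftmost maximizer in the definition of $\Psi(\lambda)$. Then $\Phi\ge\Psi$, and $\Phi=\Psi-\lambda\Psi'$ except at finitely many points. Moreover,

$$\Phi(\lambda)>v\iff\lambda<p(v),\qquad\qquad\Psi(\lambda)>v\iff\lambda<q(v).$$

It follows that $q\le p$ and

$$\ln\frac{p(v)}{q(v)}=\int_0^\infty\mathbf 1[\Psi(\lambda)\le v<\Phi(\lambda)]\,\frac{d\lambda}\lambda.$$

Integrating in $v$ gives, for every $V\in(v_0,1)$,

$$\int_{v_0}^V\ln\frac{p(v)}{q(v)}\,dv\le\int_{q(V)}^\infty\frac{\Phi(\lambda)-\Psi(\lambda)}{\lambda}\,d\lambda=\int_{q(V)}^\infty-\Psi'(\lambda)\,d\lambda=V-v_0\le V. \tag{20}$$

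**Step 3: An integral bound on the output.** Let $\sigma:=1-1/m$ and $E:=(v_0,\gamma\sigma]$. For $v\in E$ and large $N$, (19) gives $\gamma q(v/\gamma)\ge\gamma/(mW)>\lambda_0$.

Fix $\lambda>0$ and put $\lambda':=\max\{\lambda,\lambda_0\}$. Suppose $v\in E$ satisfies $\lambda<\gamma q(v/\gamma)$. Then $\lambda'/\gamma<q(v/\gamma)$, so (18) gives $H(S_{\lambda'})>v$.

The point $(x(\lambda'),H(S_{\lambda'}))$ lies on or below the graph of $\phi$. Also, $\phi$ first reaches a height $u\in(v_0,1)$ at the abscissa $\int_{v_0}^u dv/p(v)$. Consequently,

$$x(\lambda)\ge x(\lambda')\ge\int_E\mathbf 1[\lambda<\gamma q(v/\gamma)]\,\frac{dv}{p(v)}.$$

Integrating in $\lambda$ and using (17), we obtain

$$\epsilon\ge\gamma\int_E\frac{q(v/\gamma)}{p(v)}\,dv. \tag{21}$$

**Step 4: Using the size or the slack.** Let $\lambda:=N\lambda_0$. By (17), $w(S_\lambda)\le\theta/(2N)$. If $k\le N$, this forces $S_\lambda=\emptyset$, since every weight is at least $1/k$. If $\rho\le(1-1/N)c$, then (16) shows that every element can be added to $S_\lambda$.

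In both cases $S_\lambda+j$ is feasible for all $j\in S^*$, so $H(S_\lambda)\le\epsilon\le R$. By (18), $\Psi(\lambda/\gamma)\le R/\gamma$. Hence

$$q(v)\le N\lambda_0/\gamma=O(NR)\qquad\text{for }R/\gamma\le v<1. \tag{22}$$

**Step 5: Telescoping.** Let $J$ be the largest integer with $\sigma\gamma^{J+2}\ge R$. By (3), $J=m+O(\ln m)$. For $0\le i\le J$, let $I_i:=(\sigma\gamma^{i+1},\sigma\gamma^i]$. These intervals lie in $(R/\gamma,1)$, and $I_1,\dots,I_J\subseteq E$.

Let $\bar p_i$ and $\bar q_i$ be the averages of $\ln p$ and $\ln q$ over $I_i$, and put $D_i:=\bar p_i-\bar q_i\ge0$. Apply Jensen's inequality to (21) on each interval, and then the AM–GM inequality:

$$\epsilon\ge\gamma\sum_{i=1}^J|I_i|\,e^{\bar q_{i-1}-\bar p_i}\ge J\sigma(1-\gamma)\,\gamma^{\,1+(J+1)/2}\exp\Big(\frac{\bar q_0-\bar q_J-\sum_{i=1}^JD_i}{J}\Big). \tag{23}$$

For $1\le j\le J$, inequality (20) with $V=\sigma\gamma^j$ gives

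$$(1-\gamma)\sum_{i=j}^J\gamma^{\,i-j}D_i\le1.$$

Add these inequalities, with weight $1/(1-\gamma)$ for $j=1$ and weight $1$ for each $j\ge2$. The coefficient of $D_i$ becomes $\gamma^{i-1}+(1-\gamma^{i-1})=1$. Hence

$$\sum_{i=1}^JD_i\le J-1+\frac1{1-\gamma}.$$

By (19), $\bar q_0\ge-\ln(mW)$. By (22), $\bar q_J\le a(m^2/2-m)+O(\ln m)$. Substituting these bounds into (23) gives

$$\epsilon\ge(1-o(1))\,\frac{1-\gamma}{e}\,m\,\gamma^{\chi},$$

where

$$\chi=\frac32+\frac J2+\frac{m^2}{2J}-\frac mJ=m+\frac32-\frac mJ+\frac{(m-J)^2}{2J}=m+\frac12+o(1).$$

Therefore $\epsilon\ge(1-o(1))R$. ∎

### B.3 Proof of Corollary 2.a

Theorem 2 with $k=d$ gives both guarantees, taking $N=d$ and $N=1/\delta$, respectively.

For the converses, note that $\lceil1/\beta\rceil-1=\lfloor1/\beta\rfloor$, and that every $(\gamma,\beta,1)$-regular instance is $(\gamma,\beta,\theta)$-regular.

For part 1, apply Theorem 1 with $b=\lceil\ln^2d\rceil$. Then $2^{b/2}$ is superpolynomial and $2^{-b/2}=o(R(d))$. By (4), $R(d/b)=(1+o(1))R(d)$.

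For part 2, fix a small $\delta$, take $b=\lceil C\delta d\rceil$, and let $d\to\infty$. The instances have slack at least $\delta$, the query bound is exponential in $d$, and $2^{-b/2}\to0$. Finally, $d/b\to1/(C\delta)$, and (4) gives $R(1/(C\delta))=(1+o(1))R(1/\delta)$ as $\delta\to0$. ∎

### B.4 Proof of Theorem 3

Section B.1 does not use weak submodularity, and its bounds remain true for any $\epsilon>F(A)$. Fix such an $\epsilon$, and let $\lambda:=2\epsilon/\theta$ and $S:=S_\lambda$. By (17), $w(S)\le\theta/2$, so $|S|\le k-1$.

Let $\mathbf x$ minimize $l$ over vectors supported in $S$, and put $\mathbf g:=\nabla l(\mathbf x)$. Then $g_j=0$ for $j\in S$. Apply restricted strong convexity to $\mathbf x$ and the minimizer over $S^*$, and minimize the resulting quadratic coordinatewise. This gives

$$F(S^*)\le F(S)+\sum_{j\in S^*}\frac{g_j^2}{2\mu}\le\epsilon+\kappa\sum_{j\in S^*}\frac{g_j^2}{2\nu}. \tag{24}$$

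We bound the term of each $j\in S^*$.

If $G(j)\le c/2$, then $S+j$ is feasible by (16). Smoothness along coordinate $j$ gives $g_j^2/(2\nu)\le F(j\mid S)\le2\epsilon w_j/\theta$.

If $G(j)>c/2$, let $g^0_j:=\partial_jl(0)$. The singleton $\{j\}$ is feasible, so smoothness gives $(g^0_j)^2/(2\nu)\le F(j)\le\epsilon$. Since $\langle\mathbf g,\mathbf x\rangle=0$, every $s\in\mathbb R$ satisfies

$$l(\mathbf x)+sg_j\le l(s\mathbf e_j)\le l(0)+sg^0_j+\frac\nu2s^2,$$

where $\mathbf e_j$ is the $j$th unit vector. Taking $s=(g_j-g_j^0)/\nu$ yields $(g_j-g^0_j)^2/(2\nu)\le F(S)\le\epsilon$. The triangle inequality now gives $g_j^2/(2\nu)\le4\epsilon\le8\epsilon w_j$.

In both cases $g_j^2/(2\nu)\le8\epsilon w_j/\theta$. By (16) and (24),

$$F(S^*)\le\epsilon+\frac{16\kappa}{\theta\beta}\,\epsilon\le\frac{17\kappa}{\theta\beta}\,\epsilon.$$

Letting $\epsilon\downarrow F(A)$ completes the proof. ∎
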